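# Certifying Importance Sampling from its Weights for Log Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the weights of an importance sampling run prove that the run is accurate. Chatterjee and Diaconis proposed to monitor the largest normalized weight $Q_n$ among the $n$ draws. They observed that this diagnostic can be fooled, and argued heuristically that it should be sufficient in natural examples. We settle the sufficiency question for log concave targets under the standard proposals: Gaussian, tempered and Student. We first prove a dimension free reverse Markov inequality for importance weights. We then deduce that a single run certifies its own relative error at the level $\mathcal O(\sqrt{Q_n}+Q_n\log n)$. No smoothness, strong convexity, isoperimetric constant or moment bound is needed. In particular, importance sampling is accurate when $Q_n\ll 1/\log n$, or when the effective sample size is $\gg\log^2 n$. Both thresholds are optimal. For log concave proposals we also prove a converse: if $n$ draws are accurate, then the test on $Q$ is passed with $n^{1+\eta}$ draws, for any fixed $\eta>0$.

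## 1 Introduction

Integrating against an unnormalized density is a basic step of Bayesian learning. Let $V:\mathbb R^d\to(-\infty,+\infty]$ be convex, let $Z=\int e^{-V}$, and let $\pi=e^{-V}/Z$ be the target. Let $q$ be a proposal density, for instance a Laplace or variational approximation of $\pi$, and write $w=\pi/q$.

Importance sampling draws i.i.d. points $X_1,\dots,X_n\sim q$ and estimates $Z$ and $\pi(\varphi)=\int\varphi\,d\pi$ by

$$
\hat Z_n=\frac1n\sum_{i=1}^n\frac{e^{-V(X_i)}}{q(X_i)},\qquad \hat\pi_n(\varphi)=\sum_{i=1}^n\omega_i\varphi(X_i),\qquad \omega_i=\frac{w(X_i)}{\sum_j w(X_j)}. \tag{1}
$$

To decide whether $n$ is large enough, one usually inspects the largest weight or the effective sample size,

$$
Q_n=\max_i\omega_i,\qquad \mathrm{ESS}_n=\Big(\sum_i\omega_i^2\Big)^{-1}. \tag{2}
$$

Both are computable without knowing $Z$, and $1/n\le Q_n\le \mathrm{ESS}_n^{-1/2}$. If all weights vanish, we set both to one.

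These statistics have a blind spot. A region can carry most of the mass of $\pi$ and have $q$-probability far below $1/n$. It is then never visited, and the observed weights may look balanced. It is not clear that log concavity excludes this in high dimension. Even for Gaussian $q$, the weights can have infinite variance. Moreover, $\log w$ is a difference of convex functions, so the region of large weights need not be convex or connected.

### 1.1 Related works

**First, the accuracy of importance sampling is understood in terms of unobserved quantities.** Agapiou et al [1] bound the error using $\mathbb E_q w^2$. Chatterjee and Diaconis [4] show that about $\exp(\mathrm{KL}(\pi|q))$ draws are necessary and sufficient, provided that $\log w$ concentrates under $\pi$. Empirical Bernstein inequalities [14] give data dependent confidence intervals, but require a known upper bound on the weights.

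**Second, diagnostics based on the observed weights are widely used.** Examples include the effective sample size [11], the statistic $1/Q_n$ [9], and the fitted Pareto tail index [18], which is also used to assess variational inference [19]. Their validity is examined in [4, Section 2]. There, the empirical variance is shown to be unreliable, the corresponding question for self-normalized statistics is raised, and $\mathbb EQ_n$ is proposed as a diagnostic. Smallness of $\mathbb EQ_n$ is proved to be necessary for accuracy, and a discrete example shows that it is not sufficient in general. Sufficiency for natural examples is supported by a heuristic and by an asymptotic theorem for Gibbs measures.

**Finally, Gaussian approximations have been validated by other means.** The bounds of Dehaene [5] and Kasprzak et al [10] for the Laplace approximation involve suprema of third derivatives. Those of Huggins et al [8] involve population moments of the weights. The inequality of Paouris and Valettas [16] controls the upper tail of $\log w$ under a Gaussian proposal when $\log w$ is concave. This requires the target to be at least as curved as the proposal everywhere.

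### 1.2 Contributions

To our knowledge, no existing result turns the statistics (2) into a finite sample guarantee that is valid for all log concave targets.

*We give such a guarantee, with constants that depend neither on the target nor on the dimension. Our results are as follows.*

- We prove that the target mass carried by large weights is controlled by how often the proposal produces large weights (Theorem 3 and Corollary 4).
- We obtain explicit confidence bounds for $Z$, for $\pi(\varphi)$ and for the total variation distance between $q$ and $\pi$, from a single run (Theorem 5).
- We show that smallness of $Q_n\log n$ is sufficient for accuracy, and necessary up to replacing $n$ by $n^{1+\eta}$ (Theorem 6 and Corollary 7). The logarithm cannot be removed (Proposition 8).
- We remove the concentration hypothesis from the sample size lower bound of [4] in our setting (Corollary 9).

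Our tools are the localization method of Lovász and Simonovits [12] and the dilation inequality of Nazarov, Sodin and Volberg [15]. They are classically used for polynomials under log concave measures [3, 15]. Here $\log w$ contains the arbitrary convex function $V$. The new step is to trim a level set of $w$, separately on each needle, so that $w$ remains controlled on its dilation.

Section 2 collects the tools and assumptions. Section 3 contains the inequalities on the weights, and Section 4 their statistical consequences. Proofs are in Appendix A. Appendix B extends the certificate to proposals that are not log concave.

## 2 Background

We identify distributions with their densities and write $|I|$ for the length of a subset $I$ of a line.

### 2.1 Log concave functions

Prékopa's theorem [17] states that if $f(x,a)$ is jointly log concave, then $a\mapsto\int f(x,a)\,dx$ is log concave.

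We also use a standard fact (see [13]). If $f$ is positive, continuous and log concave on a compact segment, then for every $L>0$,

$$
\int_{\{f<e^{-L}\max f\}}f\le e^{-L}\int f. \tag{3}
$$

Indeed, extend $f$ by zero and let $x_0$ be a maximizer. If $x>x_0$ and $f(x)=e^{-L}f(x_0)$, then $f(x+s)\le e^{-L}f(x_0+s)$ for all $s\ge0$. Integrate in $s$, and argue in the same way to the left of $x_0$.

### 2.2 Localization and dilation

A *needle* is a probability measure on a nondegenerate compact segment whose density is the exponential of an affine function. The following form of localization is [7, Theorem 2], applied to the functional $\mu\mapsto\int g\,d\mu$.

**Lemma 1** (Fradelizi and Guédon). Let $f,g$ be bounded and upper semicontinuous on a convex body $B\subset\mathbb R^d$, with $\int_Bf\ge0$ and $\int_Bg>0$. Then either some $x\in B$ satisfies $f(x)\ge0$ and $g(x)>0$, or some needle $\nu$ in $B$ satisfies $\int f\,d\nu=0$ and $\int g\,d\nu>0$.

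Let $F$ be a compact subset of a segment $S$, and let $\varepsilon>0$. The *dilation* $F^\varepsilon$ is the set of points that are an endpoint of some segment $I\subset S$ with $|I|<(1+\varepsilon)|F\cap I|$.

**Lemma 2** ([15]; see also [2] and [6, Theorem 1]). For every log concave probability density $p$ on $S$,

$$
1-p(F^\varepsilon)\le(1-p(F))^{1+\varepsilon}.
$$

The cited statements allow any interval containing the point. Intersecting this interval with $S$ and cutting it at the point gives the form above.

### 2.3 Assumptions on $\pi$ and $q$

Let $\Omega$ be the interior of $\{V<\infty\}$.

**Assumption 1.** The function $V$ is convex, $0<Z<\infty$, and $q$ is a probability density that is positive and continuous on $\Omega$.

Then $\pi(\Omega)=1$, and $\pi$ and $w$ are positive and continuous on $\Omega$. We set $\pi=w=0$ outside $\Omega$. Note that $\mathbb E_qw=1$.

**Assumption 2.** There are a positive semidefinite matrix $A$ and a number $\kappa\ge1$ such that $\log q(x)+\frac12x^\top Ax$ and $\log w(x)-\frac\kappa2x^\top Ax$ are concave on $\Omega$.

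The matrix $A$ does not enter our bounds. Assumption 2 holds with $\kappa=1$ in each of the following cases.

- The proposal is any Gaussian $\mathcal N(m,\Sigma)$, possibly truncated to a convex set containing $\Omega$, and $\pi$ is any log concave density. Take $A=\Sigma^{-1}$.
- The proposal is a log concave prior, and $\pi$ is the posterior under a log concave likelihood. Take $A=0$.
- The proposal and target are the points $\beta<\beta'$ in $[0,1]$ of a tempering path $\mathcal N(m,\Sigma)^{1-\beta}e^{-\beta U}$, with $U$ convex. Take $A=(1-\beta)\Sigma^{-1}$.

More generally, Assumption 2 holds for every log concave target if $A\preceq-\nabla^2\log q\preceq\kappa A$.

Some condition on the proposal is unavoidable. Take $\pi$ uniform on $[-2,2]$ and $q(x)\propto\exp(-R(|x|-1)_+)$. For fixed $n$ and $R\to\infty$, we have $Q_n=1/n$ with probability tending to one, while $\hat Z_n/Z\to1/2$ in probability.

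## 3 Tail behavior of importance weights

Our first result compares the target mass above two levels of the weight.

**Theorem 3.** Under Assumptions 1 and 2, for all $M,L,\varepsilon>0$,

$$
\pi\big(w>Me^{\tau}\big)\le\Big(\pi(w>M)+2Me^{-L}\Big)^{1+\varepsilon},\qquad \tau=\varepsilon L\big(1+4\kappa(1+\varepsilon)\big). \tag{4}
$$

Thus, if the target has substantial mass on both sides of the level $M$, it must have mass just above that level, where the proposal can find it. Markov's inequality gives $M\,q(w>M)\le\pi(w>M)$, and the next corollary is a reverse bound.

**Corollary 4** (Reverse Markov inequality). Under Assumptions 1 and 2, the following holds with $K=21\kappa$. For all $M\ge0$ and $u\in(0,1]$ such that $q(w>M)\le u$,

$$
\pi(w>M)\,\pi(w\le M)\le K\,Mu\log(e/u). \tag{5}
$$

The product form matters. A run estimates the ratio $Mu/\pi(w\le M)$, which does not involve $Z$. Hence (5) bounds the unseen mass $\pi(w>M)$ without any prior guarantee that the visited region has substantial target mass.

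## 4 Main results

We now state the certificate. Let $\mathrm{TV}(q,\pi)=\mathbb E_q(1-w)_+$ be the total variation distance, and let $\widehat{\mathrm{TV}}_n=\sum_i(1/n-\omega_i)_+$.

**Theorem 5.** Suppose that Assumption 1 holds and that (5) holds with some $K\ge21$. In particular, one can take $K=21\kappa$ under Assumption 2. Fix $t\ge1$ and a measurable $\varphi:\mathbb R^d\to[0,1]$, and set

$$
\Delta_n=3\sqrt{tQ_n}+2K\,tQ_n\log(en).
$$

With probability at least $1-8e^{-t}$, either $\Delta_n\ge1$, or

$$
\Big|\frac{\hat Z_n}{Z}-1\Big|\le\Delta_n,\qquad|\hat\pi_n(\varphi)-\pi(\varphi)|\le\Delta_n,\qquad|\widehat{\mathrm{TV}}_n-\mathrm{TV}(q,\pi)|\le2\Delta_n. \tag{6}
$$

The width $\Delta_n$ is observed. For example, take a Gaussian proposal, $n=10^6$ and $t=5.1$, which corresponds to a level of $95\%$. If the largest weight is ten times the average weight, then $\Delta_n<0.054$, in any dimension. The last bound in (6) certifies the error of the Gaussian approximation itself.

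By a union bound, the choice $t=\log(8n(n+1)/\delta)$ makes the conclusion valid for all $n$ simultaneously, with probability at least $1-\delta$. One may therefore stop sampling as soon as $\Delta_n$ is small.

A useful diagnostic must also accept good runs. Let $\mathcal E_n=\mathbb E|\hat Z_n/Z-1|$, which is the error criterion of [4].

**Theorem 6.** Suppose that Assumption 1 holds, that $q$ is log concave on $\Omega$, and that $\mathcal E_n\le1$. Then for all $N\ge n$ and $x>2n/N$,

$$
\mathbb P(Q_N>x)\le\mathcal E_n\Big(1+\frac{2}{x\log(xN/(2n))}\Big).
$$

Together, the two theorems characterize accuracy on the logarithmic scale of sample sizes used in [4].

**Corollary 7.** Let the dimension, target and proposal depend on $n$, and satisfy Assumptions 1 and 2 with bounded $\kappa$.

1. If $Q_n\log n\to0$ in probability, then $\mathcal E_n\to0$. This applies in particular if $(\log n)\,\mathbb EQ_n\to0$, or if $\mathrm{ESS}_n/\log^2n\to\infty$ in probability.
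2. If $\mathcal E_n\to0$, then for every fixed $\eta>0$, a run of $N=\lceil n^{1+\eta}\rceil$ draws on the $n$-th problem satisfies $Q_N\log N\to0$ in probability.

The thresholds $1/\log n$ and $\log^2n$ are optimal, already in dimension one.

**Proposition 8.** Let $q=\mathcal N(0,1)$ and let $\pi$ be uniform on $[-n,n]$. Then $Q_n\log n$ and $(\log^2n)/\mathrm{ESS}_n$ are bounded in probability, while $\hat Z_n/Z\to0$ in probability.

In particular, every rule that accepts a run once $\mathrm{ESS}_n$ exceeds a fixed number can be fooled by a log concave target.

Finally, Theorem 3 shows that vanishing error requires $\log n\ge(1-o(1))\,\mathrm{KL}(\pi|q)-\mathcal O(1)$, whether or not $\log w$ concentrates.

**Corollary 9.** Under Assumptions 1 and 2, if $\mathcal E_n\le1/6$, then

$$
\mathrm{KL}(\pi|q)\le(1+26\kappa\,\mathcal E_n)\log(22n).
$$

## 5 Conclusion

For log concave targets and standard proposals, the observed weights determine whether importance sampling has worked. The price of not knowing the target is a factor $\log n$ in the threshold on $Q_n$, and there is no price in the dimension.

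We have not optimized the numerical constants. Our results also leave open the case of annealed importance sampling with Markov kernels, where the target on path space is in general not log concave.

## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 2017.

[2] S. G. Bobkov and F. L. Nazarov. Sharp dilation-type inequalities with a fixed parameter of convexity. *Journal of Mathematical Sciences*, 2008.

[3] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.

[4] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018. arXiv:1511.01437.

[5] G. P. Dehaene. A deterministic and computable Bernstein-von Mises theorem. arXiv:1904.02505, 2019.

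[6] M. Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electronic Journal of Probability*, 2009.

[7] M. Fradelizi and O. Guédon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete & Computational Geometry*, 2004.

[8] J. H. Huggins, M. Kasprzak, T. Campbell, and T. Broderick. Validated variational inference via practical posterior error bounds. In *AISTATS*, 2020.

[9] J. H. Huggins and D. M. Roy. Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. *Bernoulli*, 2019.

[10] M. J. Kasprzak, R. Giordano, and T. Broderick. How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. arXiv:2209.14992, 2022.

[11] A. Kong, J. S. Liu, and W. H. Wong. Sequential imputations and Bayesian missing data problems. *Journal of the American Statistical Association*, 1994.

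[12] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.

[13] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[14] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

[15] F. Nazarov, M. Sodin, and A. Volberg. The geometric Kannan-Lovász-Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Mathematical Journal*, 2003.

[16] G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 2018.

[17] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

[18] A. Vehtari, D. Simpson, A. Gelman, Y. Yao, and J. Gabry. Pareto smoothed importance sampling. *Journal of Machine Learning Research*, 2024.

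[19] Y. Yao, A. Vehtari, D. Simpson, and A. Gelman. Yes, but did it work? Evaluating variational inference. In *ICML*, 2018.

# Appendix

## A Postponed proofs

Given a needle $\nu$ on a segment $S\subset\Omega$, we write

$$
p=\frac{\pi\,\nu}{\int\pi\,d\nu},\qquad\bar q=\frac{q\,\nu}{\int\pi\,d\nu},
$$

and identify these measures with their continuous densities on $S$. Thus $p$ is a log concave probability density and $p=w\bar q$. The total mass $\bar q(S)$ need not be one.

### A.1 Proof of Theorem 3

We first prove the inequality on a needle, and then localize.

**Part I: trimming.** Fix a needle on $S\subset\Omega$ and define the compact set

$$
F=\big\{x\in S:\ Me^{-L}\le w(x)\le M,\ \ \bar q(x)\ge e^{-L}\max\nolimits_S\bar q\big\}.
$$

Since $p=w\bar q$, the set $\{w<Me^{-L}\}$ has $p$-mass at most $Me^{-L}\bar q(S)$. By Assumption 2, $\bar q$ is log concave. So, by (3), the set $\{w\le M,\ \bar q<e^{-L}\max\bar q\}$ also has $p$-mass at most $Me^{-L}\bar q(S)$. Therefore

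$$
1-p(F)\le p(w>M)+2Me^{-L}\bar q(S). \tag{7}
$$

**Part II: the weight on the dilation.** Let $x\in F^\varepsilon$, with associated segment $I$. Let $s$ and $y$ be the points of $F\cap I$ nearest to and farthest from $x$. Then

$$
|x-y|\le|I|<(1+\varepsilon)|F\cap I|\le(1+\varepsilon)|s-y|.
$$

Hence $x=s+\theta(s-y)$ for some $\theta\in[0,\varepsilon]$. Set $D^2=(s-y)^\top A(s-y)$.

The log density of $\nu$ is affine, so the first concavity condition in Assumption 2 gives

$$
\log\bar q\Big(\frac{s+y}2\Big)\ge\frac{\log\bar q(s)+\log\bar q(y)}2+\frac{D^2}8\ge\log\max\bar q-L+\frac{D^2}8.
$$

Thus $D^2\le8L$. Next, use the second concavity condition and the identity

$$
x^\top Ax-(1+\theta)s^\top As+\theta y^\top Ay=\theta(1+\theta)D^2.
$$

They give

$$
\log w(x)\le\log w(s)+\theta\log\frac{w(s)}{w(y)}+\frac\kappa2\theta(1+\theta)D^2\le\log M+\tau.
$$

So $w\le Me^\tau$ on $F^\varepsilon$. Lemma 2 and (7) now yield

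$$
p(w>Me^\tau)\le\big(p(w>M)+2Me^{-L}\bar q(S)\big)^{1+\varepsilon}. \tag{8}
$$

**Part III: localization.** Let $a_0=\pi(w>M)+2Me^{-L}$. We may assume $a_0<1$. Take $M'>Me^\tau$ and a convex body $B\subset\Omega$ large enough that $a=a_0/\pi(B)<1$. The functions

$$
f=a\pi-\pi\mathbf 1_{\{w>M\}}-2Me^{-L}q,\qquad g=\pi\mathbf 1_{\{w\ge M'\}}-a^{1+\varepsilon}\pi
$$

are bounded and upper semicontinuous on $B$, and $\int_Bf\ge0$.

Neither alternative of Lemma 1 can occur. At a point where $g>0$, we have $w>M$, hence $f<0$. On a needle with $\int f\,d\nu=0$, the right hand side of (8) equals $a^{1+\varepsilon}$, hence $\int g\,d\nu\le0$.

Consequently $\int_Bg\le0$, that is, $\pi(B\cap\{w\ge M'\})\le a^{1+\varepsilon}\pi(B)$. Let $B$ increase to $\Omega$, and then let $M'$ decrease to $Me^\tau$. ∎

### A.2 Proof of Corollary 4

For $h,\varepsilon\in[0,1]$ and $\eta\ge0$, the mean value theorem and the bound $h^\varepsilon\le1-\varepsilon(1-h)$ give

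$$
\min(1,h+\eta)^{1+\varepsilon}\le h^{1+\varepsilon}+(1+\varepsilon)\eta\le h-\varepsilon h(1-h)+(1+\varepsilon)\eta. \tag{9}
$$

The case $M=0$ of the corollary is trivial. For $M>0$, let $h=\pi(w>M)$ and apply Theorem 3 with

$$
L=\log(e/u),\qquad\varepsilon=\frac1{6\kappa L}\le\frac16.
$$

Then $\tau\le17/18$ and $\eta=2Me^{-L}=2Mu/e$. Since $\pi(M<w\le Me^\tau)\le e^\tau Mu$, inequalities (4) and (9) imply

$$
\varepsilon h(1-h)\le\Big(e^{17/18}+\frac7{3e}\Big)Mu\le\frac72Mu.
$$

Dividing by $\varepsilon$ gives (5). ∎

### A.3 Proof of Theorem 5

If $t>n$, then $\Delta_n\ge1$. So assume $u=t/n\le1$. Let $M=\inf\{m\ge0:q(w>m)\le u\}$, which satisfies $q(w>M)\le u\le q(w\ge M)$. Write

$$
w_i=w(X_i),\qquad\bar w=\frac1n\sum_iw_i=\frac{\hat Z_n}Z,\qquad h=\pi(w>M),\qquad\mu=1-h.
$$

**Part I: a good event.** Consider the following properties.

(a) $\max_iw_i\ge M$. This fails with probability at most $(1-u)^n\le e^{-t}$.

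(b) At most $3t$ weights exceed $M$. By Chernoff's bound, this fails with probability at most $e^{(e-1)t-3t}\le e^{-t}$.

(c) For $\psi=1$ and for $\psi=\varphi-\pi(\varphi)$,

$$
\Big|\frac1n\sum_iw_i\psi(X_i)\mathbf 1_{\{w_i\le M\}}-\pi(\psi\mathbf 1_{\{w\le M\}})\Big|\le\sqrt{2\mu Mu}+Mu.
$$

The summands are bounded by $M$ in absolute value and have second moment at most $M\mu$. By Bernstein's inequality, (c) fails with probability at most $4e^{-t}$.

(d) $\big|\frac1n\sum_i(1-w_i)_+-\mathrm{TV}(q,\pi)\big|\le\sqrt{u/2}$. By Hoeffding's inequality, this fails with probability at most $2e^{-t}$.

All four properties hold with probability at least $1-8e^{-t}$. We work on this event and assume $\Delta_n<1$.

**Part II: the visible mass.** Let $\sigma=tQ_n$. The condition $\Delta_n<1$ forces $\bar w>0$ and $n\ge2$. It also forces $\sigma\le1/100$, because $0.3+0.42\log(2e)>1$.

By (a), $Mu\le\sigma\bar w$. By (b), the weights above $M$ contribute at most $3\sigma\bar w$ to $\bar w$. Set $r=\mu/\bar w$. Then (c) gives, for both choices of $\psi$,

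$$
\Big|\hat\pi_n(\psi)-\frac{\pi(\psi\mathbf 1_{\{w\le M\}})}{\bar w}\Big|\le\sqrt{2\sigma r}+4\sigma. \tag{10}
$$

For $\psi=1$, this reads $|1-r|\le\sqrt{2\sigma r}+4\sigma$, which implies $r\le6/5$. The right hand side of (10) is therefore at most $2\sqrt\sigma$. In particular, $|1-r|\le2\sqrt\sigma$ and $r\ge4/5$.

**Part III: the unseen mass.** Dividing (5) by $\bar w$ gives $hr\le K\sigma\log(en)$. Since $\bar w=(1-h)/r$,

$$
|\bar w-1|\le\frac{|1-r|+h}r\le\frac52\sqrt\sigma+\frac{25}{16}K\sigma\log(en)\le\Delta_n.
$$

For $\psi=\varphi-\pi(\varphi)$, we have

$$
\pi(\psi\mathbf 1_{\{w\le M\}})=h\,\pi(\varphi\mathbf 1_{\{w\le M\}})-\mu\,\pi(\varphi\mathbf 1_{\{w>M\}})\in[-h\mu,h\mu].
$$

Thus (10) gives $|\hat\pi_n(\varphi)-\pi(\varphi)|\le hr+2\sqrt\sigma\le\Delta_n$.

Finally, $\widehat{\mathrm{TV}}_n=\frac1n\sum_i(1-w_i/\bar w)_+$ differs from $\frac1n\sum_i(1-w_i)_+$ by at most $|1-\bar w|$. The last bound in (6) follows from (d) and $u\le\sigma$. ∎

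### A.4 Proof of Theorem 6

Let $m(M)=\mathbb E_q\min(w,M)=\int_\Omega\min(\pi,Mq)\le1$. The function $s\mapsto(s-1)_+$ is superadditive on $[0,\infty)$, and $\mathbb E\hat Z_n=Z$. Hence

$$
\frac{\mathcal E_n}2=\mathbb E\Big(\sum_{i=1}^n\frac{w(X_i)}n-1\Big)_+\ge\mathbb E_q(w-n)_+=1-m(n). \tag{11}
$$

The function $(y,a)\mapsto\min(\pi(y),e^aq(y))$ is log concave. By Prékopa's theorem, $a\mapsto\log m(e^a)$ is concave. Its right derivative at $\log M$ is $Mq(w>M)/m(M)$. Comparing this derivative with a secant slope, we obtain for $M>n$

$$
Mq(w>M)\le\frac{\log m(M)-\log m(n)}{\log(M/n)}\le\frac{-\log(1-\mathcal E_n/2)}{\log(M/n)}\le\frac{\mathcal E_n}{\log(M/n)}. \tag{12}
$$

Take $M=xN/2$. If $Q_N>x$, then either some weight exceeds $M$, or $\hat Z_N/Z<1/2$. The first event has probability at most $Nq(w>M)$, which we bound by (12). The second has probability at most $2\mathbb E(1-\hat Z_N/Z)_+=\mathcal E_N$.

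It remains to note that $\mathcal E_N\le\mathcal E_n$. This follows from Jensen's inequality, because $\hat Z_N$ is the average of the estimators built on all subsamples of size $n$. ∎

### A.5 Proof of Corollary 7

For the first claim, $\Delta_n\to0$ in probability for each fixed $t$. Since $t$ is arbitrary, Theorem 5 gives $\hat Z_n/Z\to1$ in probability. Then $\mathcal E_n=2\mathbb E(1-\hat Z_n/Z)_+\to0$ by bounded convergence. The two special cases follow from Markov's inequality and from $Q_n\le\mathrm{ESS}_n^{-1/2}$.

For the second claim, fix $c>0$ and apply Theorem 6 with $x=c/\log N$. Since $x\log(xN/(2n))\to c\eta/(1+\eta)>0$, we get $\mathbb P(Q_N\log N>c)\to0$. ∎

### A.6 Proof of Proposition 8

Fix $R\ge1$ and define $x_n>0$ by $e^{x_n^2/2}=Rn/\sqrt{\log n}$. Then $x_n\sim\sqrt{2\log n}$, and $\sqrt{\log n}\le x_n\le n$ for large $n$. The Gaussian tail bound gives

$$
\mathbb P\big(\max_i|X_i|>x_n\big)\le\frac{ne^{-x_n^2/2}}{x_n}\le\frac1R.
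$$

Let $Y_i=e^{X_i^2/2}\mathbf 1_{\{|X_i|\le x_n\}}$. Outside the event above, $w(X_i)=Y_i/(2nq(0))$ for all $i$. Moreover,

$$
\mathbb EY_i=2q(0)x_n,\qquad\mathbb EY_i^2\le\int_0^{x_n}e^{xx_n/2}\,dx\le\frac{2Rn}{\log n}.
$$

Since $2\sqrt2\,q(0)\in(1,2)$, Chebyshev's inequality shows that $n\sqrt{\log n}\le\sum_iY_i\le2n\sqrt{\log n}$ with probability $1-o(1)$. By Markov's inequality, $\sum_iY_i^2\le2R^2n^2/\log n$ with probability at least $1-1/R$. So, with probability at least $1-2/R-o(1)$,

$$
\mathrm{ESS}_n\ge\frac{\log^2n}{2R^2},\qquad Q_n\le\frac{\sqrt2R}{\log n},\qquad\frac{\hat Z_n}Z\le\frac{\sqrt{\log n}}{q(0)\,n}.
$$

Since $R$ is arbitrary, the claims follow. ∎

### A.7 Proof of Corollary 9

If $\mathcal E_n=0$, then $\pi=q$, so assume $\mathcal E_n>0$. By (11), $\pi(w>2n)\le2\mathbb E_q(w-n)_+\le\mathcal E_n$.

Let $\Lambda=\log(1/(2\mathcal E_n))\ge1$. Apply Theorem 3 with $M=2n$ and $L=\log(8n)+\Lambda$, so that $2Me^{-L}=\mathcal E_n$. Changing variables from $\tau$ to $\varepsilon$, we get

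$$
\mathrm{KL}(\pi|q)-\log(2n)\le\int_0^\infty\pi(w>Me^\tau)\,d\tau\le2\mathcal E_nL\int_0^\infty e^{-\varepsilon\Lambda}(1+4\kappa+8\kappa\varepsilon)\,d\varepsilon\le26\kappa\,\mathcal E_n\frac L\Lambda.
$$

The result follows from $L/\Lambda\le\log(8n)+1\le\log(22n)$. ∎

## B Generalization to Student and polynomial proposals

Student proposals are a common protection against heavy tailed weights, but they are not log concave. We show that the certificate covers them. It also covers proposals with a polynomial, possibly nonconvex, potential.

**Theorem 10.** Suppose that Assumption 1 holds, and that either

1. $q$ is a multivariate Student density, with any location, scale matrix and number of degrees of freedom; or
2. $-\log q$ is a polynomial of degree at most $k$.

Then (5) holds with a constant $K$ that is universal in the first case and depends only on $k$ in the second. Consequently, Theorem 5 and the first claim of Corollary 7 hold for these proposals, with $k$ fixed.

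Along any line, the potential $W=-\log q$ is a polynomial of degree at most $k$, or has the form

$$
W(t)=\alpha\log|t-z|+\text{const},\qquad\alpha>0,\quad z\in\mathbb C\setminus\mathbb R. \tag{13}
$$

The next lemma replaces Part II of the proof of Theorem 3. In case (13), its constant is independent of $\alpha$, which is where the dimension enters $W$.

**Lemma 11.** There is a constant $C_0\ge1$, universal in case (13) and depending only on $k$ in the polynomial case, with the following property. Let $0<\varepsilon\le1/C_0$ and $L>0$, and let $F\subset[0,1]$ satisfy $|F|>1-\varepsilon$. Let $\ell:[0,1]\to\mathbb R$ be such that $\ell-W$ is concave. Suppose that, on $F$, we have $-L\le\ell\le0$ and $W$ is within $2L$ of an affine function. Then $\ell(0)\le C_0\varepsilon L$.

*Proof.* Every subinterval of $[0,1]$ of length $\varepsilon$ meets $F$. For $s<y$ in $F$, concavity of $\ell-W$ gives

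$$
\ell(0)\le\frac{s}{y-s}L+R(s,y),\qquad R(s,y)=W(0)-W(s)+\frac s{y-s}\big(W(y)-W(s)\big). \tag{14}
$$

Let $c=1/800$. Let $j=2$ in case (13), and $j=\max(k,2)$ otherwise. Set $\rho=c/(20j^2)$ and assume $\varepsilon\le\rho$.

**Case I: $W$ is a polynomial, or $|z|\ge2c$.** On $[0,c]$ we can write $W''=P/H$, where $P$ is a polynomial of degree at most $j$ and $1\le H\le81$. In case (13), this follows from

$$
W''(t)=\alpha\,\frac{(\operatorname{Im}z)^2-(t-\operatorname{Re}z)^2}{|t-z|^4},
$$

since $|t-z|$ varies by a factor of at most $3$ on $[0,c]$.

Markov's polynomial inequality gives $\max|P'|\le(2j^2/c)\max|P|$ on $[0,c]$. Hence $|P|\ge\frac12\max|P|$ on some subinterval of length $5\rho$. This subinterval contains three points of $F$ at mutual distances at least $\rho$.

The second divided difference of $W$ at these points is unchanged by subtracting an affine function, so it is at most $6L/\rho^2$ in absolute value. It also equals $W''(\xi)/2$ for some $\xi$ in the subinterval. Therefore

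$$
\max_{[0,c]}|W''|\le162\,|W''(\xi)|\le1944L/\rho^2.
$$

Choose $s\in F\cap[0,\varepsilon]$ and $y\in F\cap[c/2,c]$. Then $s/(y-s)\le4\varepsilon/c$, and $R(s,y)=\frac12sy\,W''(\xi')$ for some $\xi'\in[0,c]$. The claim follows from (14).

**Case II: $W$ has the form (13) and $r=|z|<1/400$.** Fix $y\in F\cap[1/2,1]$. Then $|y-z|\le2$, and $s/(y-s)\le4s$ whenever $0\le s\le1/4$.

Let $v=\max(r,\varepsilon)\le1/400$ and choose $s\in F\cap[4v,5v]$. Since $|s-z|\ge3v\ge3r$,

$$
R(s,y)\le\alpha\big(-\log3+20v\log(1/v)\big)\le-\alpha/2.
$$

So (14) gives $\ell(0)\le20vL-\alpha/2$. This proves the claim if $r\le2\varepsilon$. If $r>2\varepsilon$, then $v=r$, and it proves the claim unless $\alpha\le40rL$.

In the remaining case, choose instead $s\in F\cap[0,\varepsilon]$. On $[0,s]$ we have $|t-z|\ge r/2$, hence $|W'|\le2\alpha/r$. Also, $W(y)-W(s)\le\alpha\log(4/r)\le4\alpha/r$. Thus

$$
R(s,y)\le18\alpha\varepsilon/r\le720\varepsilon L,
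$$

and (14) gives $\ell(0)\le724\varepsilon L$. ∎

*Proof of Theorem 10.* Let $M,u$ be as in (5), and let $h=\pi(w>M)$. We may assume $M>0$ and $h>0$. Set

$$
L=\log(e/u),\qquad\varepsilon=\frac1{2C_0L},\qquad a=\frac h2.
$$

Choose $M_1\in(M,2M)$ with $\pi(w\ge M_1)>a$, and define on $\Omega$ the upper semicontinuous functions

$$
f=\pi\big(\mathbf 1_{\{w\ge M_1\}}-a\big),\qquad g=\varepsilon a\,\pi\mathbf 1_{\{w\le M\}}-\pi\mathbf 1_{\{M<w<2M\}}-10Me^{-L}q.
$$

Consider a needle $\nu$ on $S\subset\Omega$ with $\int f\,d\nu=0$, that is, $p(w\ge M_1)=a$. We claim that $\int g\,d\nu\le0$. This time we trim according to $p$, and set

$$
F=\big\{x\in S:\ Me^{-L}\le w(x)\le M,\ \ p(x)\ge e^{-L}\max\nolimits_Sp\big\}.
$$

Let $b=p(w>M)\ge a$. We have $1/2\le p(w<M_1)\le2M\bar q(S)$. Together with (3), this gives

$$
1-p(F)\le b+Me^{-L}\bar q(S)+e^{-L}\le b+5Me^{-L}\bar q(S).
$$

On $F$, both $\log w$ and $\log p$ oscillate by at most $L$. Since $W$ differs from $\log w-\log p$ by an affine function, $W$ is within $2L$ of an affine function on $F$.

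For $x\in F^\varepsilon$, parametrize the associated segment by $[0,1]$, with $x$ at $0$. The set $F$ occupies more than a fraction $1-\varepsilon$ of this segment. Lemma 11, applied to $\ell=\log(w/M)$, gives $w(x)\le e^{1/2}M<2M$. Lemma 2 and (9) then yield

$$
p(w\ge2M)\le b-\varepsilon b(1-b)+10Me^{-L}\bar q(S).
$$

Since $b\ge a$ and $1-b=p(w\le M)$, this proves the claim.

At a point where $f\ge0$, we have $w>M$, hence $g<0$. Moreover, $\int_Bf\ge0$ for every sufficiently large convex body $B\subset\Omega$. By Lemma 1, $\int_Bg\le0$. Letting $B$ increase to $\Omega$, we obtain

$$
\frac\varepsilon2h(1-h)\le\pi(M<w<2M)+10Me^{-L}\le\Big(2+\frac{10}e\Big)Mu\le6Mu.
$$

This is (5) with $K=24C_0$. The proofs of Theorem 5 and of the first claim of Corollary 7 use only Assumption 1 and (5), so they apply without change. ∎
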